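# A Memoryless Gauss-Newton Method That Converges Locally at the Conjugate Gradient Rate at Every Nondegenerate Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a modification of the Gauss-Newton method in which the next iterate is a fixed function of the last two iterates and the residuals and Jacobians there. It makes one residual and one Jacobian evaluation per iteration. It uses no line search, iteration counter, stored Hessian approximation or eigenvalue estimate.

Suppose that the residuals have Lipschitz second derivatives near a minimizer where the Jacobian has full column rank and the Hessian is positive definite. Let $\kappa$ be the condition number of that Hessian relative to the Gauss-Newton matrix. We prove that, in exact arithmetic and from a close enough start, the method converges with any prescribed r-linear factor above $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The residual may have any size, and the constants do not depend on the dimension. No deterministic method based on residuals and Jacobians has a smaller dimension-independent factor, whatever it stores. If one tolerance is chosen according to the dimension, the convergence is also r-superlinear. For zero residuals it is q-quadratic.

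**Key words.** Nonlinear least squares, large residuals, memoryless secant methods, conjugate gradients, local convergence.

## 1. Introduction

The Gauss-Newton method ignores part of the Hessian of a sum of squares. At a minimizer with a large residual it may therefore converge slowly or be repelled. NL2SOL, of Dennis, Gay and Welsch (1981), approximates the missing part by a matrix accumulated over many iterations.

Dennis, Sheng and Vu (1985) proposed a cheaper correction, made afresh from the current and previous iterates. Al-Baali and Fletcher (1985) considered related corrections. The convergence theorem of Dennis, Sheng and Vu keeps the small-residual hypothesis of the Gauss-Newton theory. It leaves open whether a memoryless correction can solve the large-residual problems for which it is intended, and how much speed is lost by forgetting.

We answer both questions for a new correction, whose step combines the Gauss-Newton step with the previous step. Let the eigenvalues of the Hessian relative to the Gauss-Newton matrix at the solution lie in $[a,b]$, with $a>0$. The small-residual hypothesis confines these eigenvalues to $(0,2)$. Our method converges locally for all $a$ and $b$, without knowing them, with any factor above

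$$\rho_*=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

Among bounds that do not depend on the dimension, unlimited memory cannot improve this factor. In a fixed dimension, and with a suitable tolerance, the method is r-superlinearly convergent.

Related properties are known for methods that use more than two points' worth of data.

- Conjugate gradients with exact line searches, restarted every $p$ steps in $p$ variables, are $p$-step quadratically convergent (Cohen 1972). This is a higher order than we prove. Without restarts, convergence can be merely linear (Powell 1976).
- Dixon (1975) and Nazareth (1977) avoid line searches on quadratics by carrying auxiliary vectors.
- Cavalcanti, Lessard and Wilson (2025) obtain local acceleration from a running curvature estimate. Kuruzov, Dorofeev and Gasnikov (2026) obtain acceleration from subspace minimization.
- The formula closest to ours is the adaptive heavy-ball method of Goujaud, Taylor and Dieuleveut (2022). It terminates on quadratics, but it needs the minimum value, which is unknown when the residual is nonzero.

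The method of Barzilai and Borwein (1988) does use only two points. It is r-superlinear on quadratics in two variables and r-linear on strictly convex quadratics in general (Dai and Liao 2002). We know of no earlier two-point method, with one evaluation per step, proved to have either the factor $\rho_*$ or superlinear convergence at every nondegenerate minimizer.

Section 2 derives the step and proves finite termination on the linearized problem. Section 3 adds a switching rule, which is also memoryless. Section 4 contains the convergence proof. Section 5 gives the lower bound for methods with memory.

## 2. The Augmented Step

Let $F:\Omega\subset\mathbf R^p\to\mathbf R^n$ have Jacobian $J$, and put

$$\phi=\tfrac12F^TF,\qquad g=\nabla\phi=J^TF,\qquad G=J^TJ .$$

We call a minimizer $x_*$ *nondegenerate* if $G(x_*)$ and $A=\nabla^2\phi(x_*)$ are positive definite. The method below is invariant under affine changes of $x$. For the analysis we therefore take $x_*=0$ and $G(x_*)=I$, and use Euclidean norms. Our hypothesis is that, for some $0<a\le b$ and $L>0$,

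$$aI\preceq A\preceq bI,\qquad \|G(x)-I\|\le L\|x\|,\qquad \|g(x)-Ax\|\le L\|x\|^2\quad\text{for }\|x\|\le\frac1{2L}. \tag{2.1}$$

This holds at every nondegenerate minimizer near which $F$ has Lipschitz second derivatives.

At an iterate $x_k$ write

$$q_k=G_k^{-1}g_k,\qquad t_k=\|J_kq_k\|=(g_k^Tq_k)^{1/2},\qquad d_{k-1}=x_k-x_{k-1}.$$

Thus $-q_k$ is the Gauss-Newton step. We call the step $+q_k$ a *reflection*. The *augmented step* is

$$d_k=-h_k(q_k-\mu_kd_{k-1}), \tag{2.2}$$

where

$$\sigma_k=d_{k-1}^Tg_k,\qquad \mu_k=\frac{q_k^Tg_{k-1}-\sigma_k}{d_{k-1}^Tg_{k-1}},\qquad \frac1{h_k}=\frac{t_k^2}{\sigma_k}-1-\mu_k. \tag{2.3}$$

It costs $O(p)$ operations beyond the Gauss-Newton step. Substitution gives two exact identities:

$$d_k^Tg_k=-(1+h_k)\sigma_k,\qquad d_k^Tg_{k-1}=-h_k\sigma_k. \tag{2.4}$$

Their difference is the condition $d_k^T(g_k-g_{k-1})=-d_{k-1}^Tg_k$ of Perry (1978), which the full step of every symmetric secant method satisfies.

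To explain (2.3), introduce

$$B=I+A,\qquad \langle u,v\rangle=u^TB^{-1}v .$$

The matrix $A$ is self-adjoint in this inner product. The algorithm cannot evaluate the inner product in general. After one reflection, however, the values that conjugate gradients need can be read from the last two iterates.

**Theorem 2.1.** *Suppose that $g(x)=Ax$ and $G(x)=I$. Let $x_1=x_0+q_0$, and let all later steps be augmented. Then $x_1,x_2,\dots$ are the conjugate gradient iterates for $Ax=0$ in the inner product $\langle\cdot,\cdot\rangle$. In particular, $x_k=x_*$ for some $k\le p+1$.*

**Proof.** Consider the conjugate gradient iterates starting from $x_1$, up to termination. They satisfy $\langle g_{k+1},g_i\rangle=\langle g_{k+1},d_i\rangle=0$ for $1\le i\le k$. Their steps have the form (2.2), with $\mu_1=0$ and

$$\mu_k=\frac{\langle g_k,g_k\rangle}{h_{k-1}\langle g_{k-1},g_{k-1}\rangle}\quad(k\ge2),\qquad \frac1{h_k}=\frac{\langle g_k,Ag_k\rangle}{\langle g_k,g_k\rangle}-\mu_k ;$$

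see Chronopoulos and Gear (1989). We check that (2.3) gives the same numbers.

Since $d_0=g_0=B^{-1}g_1$, we have $\sigma_1=\langle g_1,g_1\rangle$, and (2.3) gives $\mu_1=0$. For $k\ge2$, the relation $Bd_{k-1}=d_{k-1}+g_k-g_{k-1}$ and orthogonality give

$$\sigma_k=\langle g_k,g_k\rangle,\qquad d_{k-1}^Tg_{k-1}=-(1+h_{k-1})\sigma_{k-1}.$$

Also $g_k^Tg_{k-1}=\langle g_k,Ag_{k-1}\rangle=-\sigma_k/h_{k-1}$. So the two formulas for $\mu_k$ agree. The formulas for $h_k$ agree because $t_k^2=\langle g_k,g_k\rangle+\langle g_k,Ag_k\rangle$. ∎

For example, take $A=\mathrm{diag}(1,3)$, for which Gauss-Newton diverges, and $g_0=(1,1)$. The next gradients are $(2,4)$, $(8/7,-8/7)$ and $(0,0)$.

## 3. The Hybrid Algorithm

On a nonlinear problem the relation $\sigma_k=\langle g_k,g_k\rangle$ is only approximate, and its error can grow exponentially. The process must sometimes begin again. Since there is no counter, this decision must also come from the last two iterates.

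Fix $0<\delta\le 1/20$ and $\Lambda_0\ge2$, and put

$$\Lambda(t)=\Lambda_0+\log\log(e+1/t).$$

**The Hybrid Algorithm.** Set $x_1=x_0+q_0$. For $k=1,2,\dots$, stop if $g_k=0$, and otherwise apply the first rule that fits.

1. If $t_k\le\|J_kd_{k-1}\|^{1+\delta}$, take the Gauss-Newton step.
2. If the numbers in (2.3) are defined, and both $\sigma_k/t_k^2$ and $h_k$ lie in $[1/\Lambda(t_k),\Lambda(t_k)]$, take the augmented step.
3. Take a reflection.

Rule 1 returns to Gauss-Newton after an exceptionally good step. The interval in rule 2 widens as the solution is approached, so no bounds on $a$ or $b$ have to be supplied.

We will show that the iteration has nearly the conjugate gradient rate while $\sigma_k$ is accurate. Once $\sigma_k$ is inaccurate, its instability soon forces a restart. The progress made beforehand pays for that restart.

## 4. Local Convergence

Assume (2.1) and fix $\rho\in(\rho_*,1)$. Choose $\gamma\in(0,a)$ so small that $a'=a-\gamma$ and $b'=b+\gamma$ satisfy

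$$\rho_1=\frac{\sqrt{b'}-\sqrt{a'}}{\sqrt{b'}+\sqrt{a'}}<\rho .$$

Constants $C\ge1$, the constants in $O(\cdot)$, and the meaning of "small" depend only on $a,b,L,\rho,\delta,\Lambda_0$. At index $k$, $\tilde O(u)$ denotes a quantity of norm at most $C\Lambda(t_k)^Cu$.

Near $x_*$, the numbers $\|x_k\|$, $\|g_k\|$ and $t_k$ are within constant factors of one another, and $q_k=g_k+O(t_k^2)$. We assume $t_k\neq0$. Each lemma is applied when the iterates so far are close to $x_*$, and the bounds we obtain keep them close.

**Lemma 4.1.** *Let $x_1=x_0+q_0$ with $t_0$ small. Then $t_0/C\le t_1\le Ct_0$, $\mu_1=O(t_1)$ and $\langle g_1,g_1\rangle=\sigma_1(1+O(t_1))$. The step from $x_1$ is augmented.*

**Proof.** We have $d_0=g_0+O(t_0^2)$ and $g_1=Bg_0+O(t_0^2)$, which give the three estimates. Hence $t_1^2/\sigma_1$ is within $O(t_1)$ of $[1+a,1+b]$, and $1/h_1$ is within $O(t_1)$ of $[a,b]$. Rule 1 does not apply, since $\|J_1d_0\|\le Ct_1$. Rule 2 applies because $\Lambda(t_1)$ is large. ∎

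A *run* begins with a Gauss-Newton step, or with the augmented step after a reflection, and continues as long as the following steps are augmented. Within a run we renumber the iterates so that its steps are $x_k\to x_{k+1}$ for $1\le k\le m$, where $m\le\infty$. The preceding iterate $x_0$ is the *anchor* of the run.

If the first step is a Gauss-Newton step, we set $\sigma_1=t_1^2/2$, $\mu_1=0$ and $h_1=1$. Then (2.2), the last equation of (2.3), the first equation of (2.4) and the bounds of rule 2 hold at every step of every run.

Put $\nu_1=\beta_1=0$, omit terms containing these factors, and define

$$v_k=\frac{(-1)^kg_k}{\sqrt{\sigma_k}},\qquad z_{k+1}=\frac{(-1)^{k+1}g_{k+1}}{h_k\sqrt{\sigma_k}},\qquad \nu_{k+1}=\frac{\sigma_{k+1}}{h_k^2\sigma_k},$$

$$\beta_k=\sqrt{\nu_k},\qquad \alpha_k=\frac1{h_k}+h_{k-1}\nu_k .$$

At the last point, $\sigma_{m+1}=d_m^Tg_{m+1}$ need not be positive. If it is, we define $v_{m+1},\beta_{m+1},\alpha_{m+1}$ by the same formulas, with $1/h_{m+1}$ taken from (2.3). Whenever $k\ge2$ and $\sigma_k>0$, we have $z_k=\beta_kv_k$.

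**Lemma 4.2.** *For $1\le k\le m$,*

$$Av_k=z_{k+1}+\alpha_kv_k+\beta_kv_{k-1}+\tilde O(t_k^{3/4}), \tag{4.1}$$

$$\|v_k\|^2=\alpha_k+1+\tilde O(t_k^{3/4}),\qquad z_{k+1}^Tv_k=\nu_{k+1}+\tilde O(t_k^{3/4}), \tag{4.2}$$

$$\mu_{k+1}=h_k\nu_{k+1}+\tilde O(t_k^{1-3\delta}). \tag{4.3}$$

*The quantities $\alpha_k,\beta_k,v_k,z_{k+1},\nu_{k+1}$ and $t_{k+1}/t_k$ are $\tilde O(1)$. For $2\le k\le m$,*

$$t_{k-1}\le Ct_k^{1-\delta},\qquad |\Lambda(t_k)-\Lambda(t_{k-1})|\le1. \tag{4.4}$$

**Proof.** At an augmented step, the failure of rule 1 gives $\|d_{k-1}\|\le Ct_k^{1-\delta}$, and rule 2 gives $\mu_k=\tilde O(1)$. Thus $x_{k-1}=O(t_k^{1-\delta})$ and $x_{k+1}=\tilde O(t_k^{1-\delta})$. At a Gauss-Newton step, $x_{k+1}=O(t_k)$ and all terms containing $\mu_k$ vanish. For $2\le k\le m$ it follows that each of $t_{k-1},t_k$ is at most the square root of the other. This proves (4.4).

At an augmented step, (2.1), the symmetry of $A$ and (2.4) give

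$$d_{k-1}^Tg_{k+1}=\sigma_k+d_k^T(g_k-g_{k-1})+\tilde O(t_k^{3-3\delta})=\tilde O(t_k^{3-3\delta}).$$

So for either kind of step, (2.2) yields

$$\sigma_{k+1}=-h_kg_k^Tg_{k+1}+\tilde O(t_k^{3-3\delta}).$$

This proves the second part of (4.2). It also shows that the numerator of $\mu_{k+1}$ is $-(1+1/h_k)\sigma_{k+1}+\tilde O(t_k^{3-3\delta})$. The denominator is $-(1+h_k)\sigma_k$, and (4.3) follows.

By (4.3) and (4.4), or by Lemma 4.1 when $k=1$,

$$\mu_k=h_{k-1}\nu_k+\tilde O(t_k^{1-4\delta}). \tag{4.5}$$

Since $t_k^2/\sigma_k=1+1/h_k+\mu_k$, we obtain the first part of (4.2). Next, by (2.1),

$$g_{k+1}=g_k-h_kAg_k+h_k\mu_k(g_k-g_{k-1})+\tilde O(t_k^{2-2\delta}).$$

Substituting (4.5) adds an error $\tilde O(t_k^{2-5\delta})$. Multiplying by $(-1)^{k+1}/(h_k\sqrt{\sigma_k})$ gives (4.1), because $1-5\delta\ge3/4$.

Finally, $0<\alpha_k\le\|v_k\|^2\le2\Lambda(t_k)$ and $\nu_k\le\alpha_k/h_{k-1}$. The remaining bounds follow from (4.1), (4.2) and the definition of $z_{k+1}$. ∎

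Let $T_k$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_2,\dots,\beta_k$. The pivots $\pi_i=\pi_i(w)$ of $T_k-wI$ are given by

$$\pi_i=\alpha_i-w-r_i,\qquad r_1=0,\quad r_i=\nu_i/\pi_{i-1}.$$

Put $K_{jk}(w)=\prod_{i=j+1}^k\nu_i/\pi_{i-1}^2$. By construction,

$$\pi_k(0)=1/h_k,\qquad K_{1k}(0)=\sigma_k/\sigma_1. \tag{4.6}$$

In particular, $T_k$ is positive definite for $k\le m$.

**Lemma 4.3.** *If $T_k-wI$ is definite, then*

$$\sum_{i=j}^k K_{ji}/\pi_i=[(T_k-wI)^{-1}]_{jj}. \tag{4.7}$$

*If it is positive definite with condition number at most $\kappa$, then*

$$K_{jk}\le4\kappa\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2(k-j)}. \tag{4.8}$$

**Proof.** The unit lower triangular factor of $T_k-wI$ is bidiagonal, with subdiagonal entries $\beta_i/\pi_{i-1}$. Inverting the factorization gives (4.7).

The Schur complement on the indices $j,\dots,k$ is tridiagonal, has pivots $\pi_j,\dots,\pi_k$, and has condition number at most $\kappa$. Apply conjugate gradients to it, starting from zero, with the first coordinate vector as right side. The squared residual norm after $k-j$ steps is $K_{jk}$. The standard Chebyshev bound gives (4.8). ∎

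We now need to locate the spectrum of $T_k$. Paige (1980) and Greenbaum (1989) showed that a perturbed Lanczos process keeps its Ritz values near the true spectrum. Their bounds grow with the number of steps, and they rely on a normalization that is not enforced here. We use a nearly conserved quantity instead.

For $w\in\{-1,a',b'\}$ let $R=(A-wI)^{-1}$. Put $N_1=X_1=0$ and

$$M_k=v_k^TRv_k-1,\qquad N_{k+1}=z_{k+1}^TRv_k,$$

$$P_{k+1}=z_{k+1}^TRz_{k+1}-\nu_{k+1},\qquad X_{k+1}=N_{k+1}+P_{k+1}/\pi_k .$$

If $k\ge 2$ and $\sigma_k>0$, then $P_k=\nu_kM_k$ and $X_k=N_k+r_kM_k$. Write $E_k=\sum_{i=1}^kt_i^{1/2}$.

**Lemma 4.4.** *Let $k\le m$ and $|\pi_i(w)|\ge\min\{1,\gamma/2\}$ for $i\le k$. Then*

$$|\pi_kM_k+N_{k+1}+X_k-(1+w)|\le t_k^{1/2}, \tag{4.9}$$

$$|X_{k+1}|\le E_k\max_{j\le k}\sum_{i=j}^kK_{ji}/|\pi_i|. \tag{4.10}$$

*For $w=-1$ the hypothesis on the pivots always holds. In that case $|X_{k+1}|\le E_k$ and*

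$$|K_{jk}P_{k+1}/\pi_k^2-M_j|\le3E_k\qquad(1\le j\le k). \tag{4.11}$$

**Proof.** Subtract $wv_k$ from both sides of (4.1). Take the scalar product first with $Rv_k$ and then with $R(z_{k+1}-\beta_kv_{k-1})$. By (4.2) and (4.4),

$$N_{k+1}+(\alpha_k-w)M_k+N_k=1+w+\tilde O(t_k^{3/4}), \tag{4.12}$$

$$P_{k+1}+(\alpha_k-w)N_{k+1}=\nu_kM_{k-1}+(\alpha_k-w)N_k+\tilde O(t_k^{2/3}). \tag{4.13}$$

Since $\alpha_k-w=\pi_k+r_k$, equation (4.12) gives (4.9), and (4.13) becomes

$$\pi_kX_{k+1}=r_k(\pi_{k-1}M_{k-1}-N_{k+1})+(\alpha_k-w)N_k+\tilde O(t_k^{2/3}).$$

For $k\ge2$, equation (4.12) at $k-1$ and at $k$ gives

$$\pi_{k-1}M_{k-1}-N_{k+1}=(\alpha_k-w)M_k-X_{k-1}+\tilde O(t_k^{2/3}).$$

Therefore

$$\pi_k(X_{k+1}-X_k)=r_k(X_k-X_{k-1})+\tilde O(t_k^{2/3}),$$

where the first term on the right is absent for $k=1$. The error is at most $t_k^{1/2}$. Solving this recurrence gives

$$|X_{i+1}-X_i|\le\sum_{j\le i}t_j^{1/2}K_{ji}/|\pi_i| ,$$

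and summing over $i$ proves (4.10).

For $w=-1$ we have $T_k+I\succeq I$. So the pivots are at least $1$ and the sums in (4.7) are at most $1$. This bounds $X_{k+1}$ by $E_k$. Now (4.9) gives

$$|P_{i+1}/\pi_i^2-M_i|\le3E_k/\pi_i\qquad(i\le k).$$

Multiply by $K_{ji}$ and sum over $j\le i\le k$. The terms telescope, because $K_{ji}P_{i+1}/\pi_i^2=K_{j,i+1}M_{i+1}$ for $i<k$. This proves (4.11). ∎

Given $\eta\in(0,\frac12)$, call an index $k\le m+1$ *accurate* if

$$|\langle g_k,g_k\rangle-\sigma_k|\le\eta\sigma_k.$$

Equivalently, $\sigma_k>0$ and $|M_k(-1)|\le\eta$.

**Lemma 4.5.** *There is a constant $\eta$ with the following property. If $t_1$ is small and the indices $1,\dots,k$ are accurate, then the spectrum of $T_k$ lies in $(a',b')$, the tests of rule 2 hold at $x_k$, and $t_k\le C\rho_1^kt_1$. If also $k\le m$, then $t_{k+1}\le Ct_k$.*

**Proof.** The constants in this proof do not depend on $\eta$. We choose $\eta$ small and then $t_1$ small. We prove by induction that for all $i\le k$,

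$$\pi_i(a')\ge\gamma/2,\qquad \pi_i(b')\le-\gamma/2,\qquad |X_i(w)|\le\eta\quad(w=-1,a',b'). \tag{4.14}$$

*Consequences of (4.14).* The signs of the pivots place the spectrum of $T_k$ in $(a',b')$. Hence the entries of $T_k$ are bounded and $1/h_i=\pi_i(0)\in[a',b']$. Accuracy bounds $\|v_i\|$ and keeps $\sigma_i/t_i^2$ between positive constants. Then (4.6) and (4.8) give $t_i\le C\rho_1^it_1$, so $E_k\le Ct_1^{1/2}$. If $k\le m$, then (4.1) and (4.2) bound $z_{k+1}$ and $\nu_{k+1}$ by constants. All the conclusions of the lemma follow.

*The induction step.* Assume (4.14) for $i<k$, and let $k$ be accurate. Lemma 4.4 gives $|X_k(-1)|\le\eta$. Hence $M_i(-1)$ and $N_i(-1)$ are $O(\eta)$ for all $i\le k$.

Let $w$ be $a'$ or $b'$, and put

$$\hat M_i=\langle v_i,Rv_i\rangle,\qquad \hat N_i=\beta_i\langle v_i,Rv_{i-1}\rangle .$$

Since $R-B^{-1}=(1+w)B^{-1}R$, these differ by $O(\eta)$ from $M_i/(1+w)$ and $N_i/(1+w)$. Suppose that $2\le i\le k$ and $|X_{i-1}|,|X_i|\le\eta$. The definition of $X_i$ and (4.9) then give

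$$\hat N_i+r_i\hat M_i=O(\eta),\qquad \pi_{i-1}\hat M_{i-1}+\hat N_i=1+O(\eta). \tag{4.15}$$

The numbers $\pi_{i-1},r_i,\hat M_{i-1},\hat M_i$ all have the same sign. So for small $\eta$,

$$|\hat M_{i-1}|\ge\frac1{2|\pi_{i-1}|}+\frac{\nu_i}{\pi_{i-1}^2}|\hat M_i|\qquad(2\le i<k).$$

Iterating gives, for $j<k$,

$$|\hat M_j|\ge\frac12\sum_{i=j}^{k-2}\frac{K_{ji}}{|\pi_i|}+K_{j,k-1}|\hat M_{k-1}| .$$

Accuracy implies $1/C\le|\hat M_i|\le(1+\eta)/\gamma$. Since also $|\pi_{k-1}|\ge\gamma/2$, we get $\sum_{i=j}^{k-1}K_{ji}/|\pi_i|\le C$. By (4.10), $|X_k|\le Ct_1^{1/2}\le\eta$. Thus (4.15) holds for $i=k$ as well, if $k\ge2$.

It remains to bound $\pi_k$. We have $\|v_k\|^2=\alpha_k+1+O(\eta)$. This is (4.2) when $k\le m$, and it follows from (2.3) and (4.3) when $k=m+1$. Let $\hat\gamma=\gamma$ if $w=a'$ and $\hat\gamma=-\gamma$ if $w=b'$. Put

$$u=(r_k+\hat\gamma)v_k+\beta_kv_{k-1}.$$

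Then

$$\langle v_k,(A-wI)v_k\rangle=\|v_k\|^2-(1+w)\langle v_k,v_k\rangle=\alpha_k-w+O(\eta),$$

$$\langle v_k,u\rangle=r_k+\hat\gamma+O(\eta),$$

and, by (4.15),

$$\langle u,Ru\rangle=(r_k+\hat\gamma)^2\hat M_k+2(r_k+\hat\gamma)\hat N_k+\nu_k\hat M_{k-1}=\gamma^2\hat M_k+r_k+O(\eta).$$

For $y=(A-wI)v_k-u$ these combine to give

$$\langle y,Ry\rangle=\pi_k-2\hat\gamma+\gamma^2\hat M_k+O(\eta).$$

The left side is nonnegative for $w=a'$ and nonpositive for $w=b'$. Since $\gamma^2|\hat M_k|\le(1+\eta)\gamma$, we obtain $\pi_k(a')\ge\gamma-O(\eta)$ and $\pi_k(b')\le-\gamma+O(\eta)$. This proves (4.14) for small $\eta$. ∎

We now fix this $\eta$.

**Lemma 4.6.** *Let $0<\theta\le\frac12$, and let $t_1$ be small, depending also on $\theta$. Suppose that the run has a first inaccurate index $j\le m+1$. Then the run is finite, and*

$$t_j\le C\rho_1^jt_1,\qquad t_k\le\rho^{k-j}t_j^{1-\theta}\quad(j\le k\le m+1). \tag{4.16}$$

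*If the run follows a reflection, then also*

$$t_j\le C^jt_1^{5/4}. \tag{4.17}$$

**Proof.** The first bound follows from Lemma 4.5. In the rest of the proof $w=-1$ unless shown otherwise.

Let $\ell=\lceil\Lambda(t_j)\rceil$. For $j\le k\le\min\{m,j+\ell\}$, Lemma 4.2 gives inductively $\Lambda(t_k)\le2\ell$ and $t_{k+1}\le\ell^Ct_k$. Since $\ell\log\ell=o(\log(1/t_j))$, it follows that

$$t_{k+1}\le\ell^{C(\ell+1)}t_j\le\rho^{\ell+1}t_j^{1-\theta}.$$

To finish (4.16), it is enough to show that $m<j+\ell$.

Suppose otherwise, and put $k=j+\ell$. Then

$$E_k\le Ct_1^{1/2}+(\ell+1)t_j^{1/4}\le\eta/6 .$$

Since $j\le m$, we have $\sigma_j>0$, so inaccuracy means $|M_j|>\eta$. Also $|P_{k+1}|\le\ell^C$ and $\pi_k\ge1$. Hence (4.11) gives $K_{jk}\ge\ell^{-C}$.

On the other hand, $T_k$ is a positive definite tridiagonal matrix with diagonal entries at most $C\ell$. So $T_k+I$ has condition number at most $C\ell$, and (4.8) gives $K_{jk}\le C\ell\exp(-\sqrt\ell/C)$. These two bounds conflict when $\ell$ is large, which it is when $t_1$ is small.

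Now let the run follow a reflection. By Lemma 4.1, $M_1=O(t_1)$, so $j\ge2$. Applying (4.11) on the indices $1,\dots,j-1$ gives

$$K_{1,j-1}|P_j|\le Ct_1^{1/2}.$$

Inaccuracy at $j$ means $|P_j|>\eta\nu_j$. Therefore $\langle z_j,z_j\rangle=P_j+\nu_j\le C|P_j|$. By Lemma 4.5, the pivots of $T_{j-1}$ and of $T_{j-1}+I$ lie between positive constants. Using (4.6), we conclude that

$$t_j^2\le C\|z_j\|^2\sigma_1K_{1,j-1}(0)\le C^jt_1^2\,|P_j|\,K_{1,j-1}(-1)\le C^jt_1^{5/2}. \qquad∎$$

**Theorem 4.7.** *Assume (2.1), and let $0<\delta\le1/20$, $\Lambda_0\ge2$ and $\rho\in(\rho_*,1)$. There are $\epsilon>0$ and $C$, depending only on $a,b,L,\rho,\delta,\Lambda_0$, such that the hybrid algorithm is well defined whenever $\|x_0-x_*\|\le\epsilon$, and has the following properties.*

*(i) Every iterate satisfies $\|x_k-x_*\|\le C\rho^k\|x_0-x_*\|$.*

*(ii) If also $\delta\le1/(4p)$, the iteration terminates at $x_*$ or converges with r-order at least $(1+\delta/2)^{1/(2p+1)}$.*

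*(iii) If $\nabla^2\phi(x_*)=G(x_*)$, and in particular if $F(x_*)=0$, every step from $x_2$ on is a Gauss-Newton step and the convergence is q-quadratic.*

**Proof.** (i) Consider first a run that follows a reflection and has a first inaccurate index $j$. Take the geometric mean of the two bounds on $t_j$ in Lemma 4.6, with a small fixed weight $\tau>0$ on (4.17). This gives

$$t_j\le C\rho_2^jt_1^{1+\tau/4}\qquad\text{for some }\rho_2\in[\rho_1,\rho).$$

Fix $\theta$ so small that

$$\rho_2^{1-\theta}\le\rho,\qquad(1-\theta)(1+\tau/4)>1,\qquad(1-\theta)(1+\delta)>1+\delta/2 .$$

Since $t_1\le Ct_0$, (4.16) gives $t_k\le\rho^kt_0$ for $j\le k\le m+1$ when $t_0$ is small.

Lemma 4.5 covers the indices before $j$, and all indices if there is no $j$. It also shows that a reflection can follow the run only if $j$ exists. So there is a constant $C_1$ such that every run following a reflection satisfies

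$$t_k\le C_1\rho^kt_0\quad(1\le k\le m+1),\qquad t_{m+1}\le\rho^{m+1}t_0\ \text{ if a reflection comes next}. \tag{4.18}$$

Consider next a run that begins with a Gauss-Newton step. Rule 1 gives $t_1\le C(t_0+t_1)^{1+\delta}$, and hence $t_1\le Ct_0^{1+\delta}$. Lemmas 4.5 and 4.6 yield

$$t_k\le C\rho^kt_1^{1-\theta}\le\rho^kt_0^{1+\delta/2}\qquad(1\le k\le m+1). \tag{4.19}$$

The anchor of the next run is $x_{m+1}$ if a reflection comes next, and $x_m$ if a Gauss-Newton step comes next. In either case the anchor advances.

Return to the original numbering and put $\Psi_k=t_k/\rho^k$. Take $\epsilon$ so small that all the lemmas apply at anchors with $t\le C_1\Psi_0$, and that $C_1(C_1\Psi_0)^{\delta/2}\le1$. By (4.18), (4.19) and induction over the runs:

- $\Psi_k\le\Psi_0$ at every point from which a reflection is taken;
- $\Psi_k\le C_1\Psi_0$ at the points of each run that follows a reflection;
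- $\Psi_k\le\Psi_0$ at the points of each run that begins with a Gauss-Newton step.

This proves (i).

(ii) Constants may now depend on $p$. We claim that $m\le p$ for every run with $t_1$ sufficiently small.

Suppose that $m\ge p+1$. By Lemma 4.2 and $(1-\delta)^p\ge3/4$, we have $t_1^2\le t_k=\tilde O(t_1)$ for $k\le p+1$. Therefore

$$1/\beta_k=\tilde O(t_{k-1}/t_k)=\tilde O(t_1^{-2\delta})\qquad(2\le k\le p+1).$$

Put $V=[v_1,\dots,v_{p+1}]$ and $U=V^TV-T_{p+1}-I$. By (4.2), $U_{jj}=\tilde O(t_1^{3/4})$ and $U_{j,j+1}=\tilde O(t_1^{3/4-2\delta})$.

Insert (4.1) into $v_i^TAv_j=v_j^TAv_i$, and use the fact that $T_{p+1}+I$ commutes with $T_{p+1}$. For $i<j\le p$ this gives

$$\beta_{j+1}U_{i,j+1}=\beta_{i+1}U_{i+1,j}+(\alpha_i-\alpha_j)U_{ij}+\beta_iU_{i-1,j}-\beta_jU_{i,j-1}+\tilde O(t_1^{3/4}).$$

Induction on $j$ yields $U_{ij}=\tilde O(t_1^{3/4-2\delta(j-1)})$ for $i\le j\le p+1$. Thus $U=\tilde O(t_1^{1/4})$. Since $T_{p+1}$ is positive definite, so is $V^TV$. This is impossible for $p+1$ vectors in $\mathbf R^p$, and the claim follows.

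By (i), all sufficiently late runs therefore have $m\le p$. If such a run lies between two reflections, (4.16) and (4.17) give $t_{m+1}\le t_0^{1+\delta/2}$. Combine this with (4.18) and (4.19). From any late anchor with value $t$, an anchor with value at most $Ct^{1+\delta/2}$ is reached within $2p+1$ steps. The values in between are at most $Ct$. This proves (ii).

(iii) Here $A=I$. The proof of Lemma 4.1 gives $h_1=1+O(t_1)$ and $\mu_1=O(t_1)$, so $t_2=O(t_1^2)$. Whenever $t_{k+1}=O(t_k^2)$, we have $\|J_{k+1}d_k\|\ge t_k/C$, so rule 1 applies at $x_{k+1}$. The resulting Gauss-Newton step gives $t_{k+2}=O(t_{k+1}^2)$ by (2.1), and the argument repeats. ∎

The proof used only (2.1). It therefore applies to any function with a Lipschitz Hessian that is positive definite at the minimizer. One may take $G=I$ and replace $\|J_kd_{k-1}\|$ by $\|d_{k-1}\|$, which gives a two-point gradient method with properties (i) and (ii).

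## 5. Comparison with Methods That Have Memory

The factor $\rho_*$ is the classical limit for gradient methods on quadratics of high dimension; see Nemirovsky and Yudin (1983). We adapt their resisting-oracle argument to show that access to the whole Jacobian does not lower it. Distances in the statement are measured in the norm $\|J(x_*)\,\cdot\,\|$, as they were in Section 4.

**Theorem 5.1.** *Let $0<a<b$. There is an $L$ with the following property. Consider any deterministic method that chooses each point from the values of $F$ and $J$ at all earlier points. For every $k$ and $\epsilon>0$ there are a problem satisfying (2.1), in a dimension depending on $k$, and a start with $0<\|x_0-x_*\|\le\epsilon$, for which*

$$\|x_k-x_*\|\ge\tfrac12\rho_*^k\,\|x_0-x_*\| .$$

**Proof.** In this proof the origin is $x_0$. For a unit vector $u$ and a small $c>0$, let

$$F(x)=\Big(x,\ \big(1+x^T(A-I)x-2c\,u^Tx\big)^{1/2}\Big).$$

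Then $\phi(x)=\frac12+\frac12x^TAx-c\,u^Tx$ and $x_*=cA^{-1}u$. The values $F(x)$ and $J(x)$ are determined by $x$, $cu$ and $Ax$.

Let $T$ be the tridiagonal matrix of order $D>k$ with diagonal $(a+b)/2$ and off-diagonal $(b-a)/4$. Its spectrum lies in $(a,b)$. We take $A$ to be the direct sum of $k+1$ copies of $T$. The corresponding orthonormal basis consists of $k+1$ chains of length $D$, which we choose as the method proceeds.

Initially only $u$, the head of the first chain, is chosen. When the method proposes $x_i$, $1\le i\le k$, choose the head of a new chain so that $x_i$ lies in the span of the vectors chosen so far. Then append one new vector to each chain already begun. This determines $Ax_i$. After $x_k$, complete the basis in any way.

Only the first $k$ coordinates of $x_k$ along the first chain can be nonzero. The solution $x_*$ lies in the span of that chain, with coordinates proportional to

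$$(-1)^i\big(\rho_*^i-\rho_*^{2D+2-i}\big),\qquad1\le i\le D .$$

For large $D$, the Euclidean error of $x_k$ is therefore at least $\frac34\rho_*^k$ times that of $x_0$.

Finally, $G(x_*)=I+O(c^2)$, and $g$ is affine. The matrix $G$ is Lipschitz near the origin, with a constant and radius depending only on $a$ and $b$. These bounds do not depend on the basis. So for small $c$, chosen in advance, (2.1) and the stated inequalities hold after normalization. ∎

Thus no deterministic method satisfies Theorem 4.7(i) with $\rho<\rho_*$. In this worst-case sense, accumulating a Hessian approximation gains nothing over using the last two points.

These results are local and assume exact arithmetic. The radius $\epsilon$ given by the proof may be very small, and the order in Theorem 4.7(ii) is not claimed to be sharp. Reflections go uphill, so a global implementation would need a nonmonotone safeguard. We have not tested the method numerically.
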